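# BREGMAN PROXIMAL AND MULTIPLIER METHODS UNDER STRONG REGULARITY: POLYHEDRAL VERSUS CURVED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

With large enough parameters, the classical proximal point algorithm converges locally at every strongly regular solution of a variational inequality, monotone or not. This paper asks on which constraint sets an interior Bregman kernel can do the same. Among closed convex semialgebraic sets with nonempty interior, these turn out to be exactly the polyhedra. On a polyhedron, the entropy kernel gives local convergence at the rate $O(1/k)$ for $C^1$ mappings, without strict complementarity or linear independence of the constraints. It even suffices that the Jacobian be strictly semimonotone on the critical cone. On every other set of the class, a single affine problem defeats all interior kernels and all bounded or slowly growing parameter sequences. As an application, the exponential multiplier method converges locally for nonmonotone variational inequalities at strongly regular primal-dual solutions. Its matrix version with a fixed parameter fails on a two-variable trust region problem from every nondiagonal initial multiplier.

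*Key words.* Proximal point algorithm, Bregman kernel, strong regularity, strictly semimonotone matrix, exponential multiplier method.

**1. Introduction.** Let $C\subset\mathbb R^n$ be a closed convex set with nonempty interior, let $G:\mathbb R^n\to\mathbb R^n$ be $C^1$, and consider the variational inequality

$$(P)\qquad G(z)+N_C(z)\ni0,$$

where $N_C$ is the normal cone mapping. A solution $\bar z$ is *strongly regular* (Robinson 1980) if $(G+N_C)^{-1}$ has a single-valued Lipschitz localization at $(0,\bar z)$. Pennanen (2002, Corollary 10) proved that the proximal point algorithm with large enough parameters converges locally and linearly at any such solution. His theorem needs no monotonicity of $G$, and the shape of $C$ plays no part in it.

One of his motivations was the success of Eckstein and Ferris (1999) on nonmonotone test problems. Their methods, however, use nonquadratic proximal terms, which the theorem does not cover. Such terms are valuable because they can turn each subproblem into a smooth equation. By a *kernel* for $C$ we mean a differentiable, strictly convex function $h$ on $\operatorname{int}C$ such that $\|\nabla h(z)\|\to\infty$ as $z$ approaches any boundary point of $C$. The corresponding *Bregman proximal point algorithm* (Eckstein 1993), with parameters $c_k>0$, is

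$$c_kG(z_{k+1})+\nabla h(z_{k+1})-\nabla h(z_k)=0,\qquad z_k,z_{k+1}\in\operatorname{int}C.\tag{1}$$

Write $\mathbb B(z,r)$ for the open ball with center $z$ and radius $r$. We call (1) *locally convergent* at $\bar z$ if, for some $R>0$, every $z_0\in\operatorname{int}C$ close enough to $\bar z$ starts a sequence in $\mathbb B(\bar z,R)$ that satisfies (1) and converges to $\bar z$. Our question is this: *for which sets $C$ is there a kernel such that strong regularity alone makes* (1) *locally convergent for all large parameters?*

The quadratic theory has been extended to inexact iterations (Iusem et al. 2003), metrically regular mappings (Aragón Artacho et al. 2007), and linear preconditioners (Evens et al. 2023). The results known to us for interior kernels rest on one of three other properties. The first is monotonicity, as in Eckstein (1993), Tseng and Bertsekas (1993), and Doljansky and Teboulle (1998). The second is the presence of an objective function, as in Nguyen and Strodiot (1979) and in the recent framework of Chen et al. (2026). The third is an inequality $\langle G(z)-G(\bar z),z-\bar z\rangle\ge\mu\|z-\bar z\|^2$ with $\mu>0$, under which Azizian et al. (2024) obtain local rates for mirror descent and related methods. Strong regularity implies none of these.

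We answer the question for semialgebraic sets: such a kernel exists if and only if $C$ is polyhedral. On a polyhedron, the Shannon and Burg entropies and the power barriers all work, and we determine the order of convergence at degenerate solutions. These kernels need only a weaker property than strong regularity, which we call strict semimonotonicity. For affine problems, and kernels with a strictly convex smooth part, this property is also necessary for convergence that is uniform in the starting point. If the boundary of $C$ has a curved $C^2$ piece, on the other hand, one affine strongly regular problem defeats every kernel whenever

$$\frac{c_k}{1+c_0+\dots+c_{k-1}}\to0.\tag{2}$$

This slow growth condition holds for all bounded sequences, and whenever $c_{k+1}/c_k\to1$.

Pauwels (2023) found a related role for polyhedrality. For kernels continuous on a compact set, he showed that Bregman's boundary condition on the divergence holds only on polytopes. That result limits the usual Fejér argument. Our negative result concerns the iterates themselves, and our positive result covers problems on which Fejér monotonicity fails even though $C$ is an orthant.

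The convergence proof uses a Lyapunov function that is a maximum of weighted means of the slacks, one mean for each face of the tangent cone. The idea has a precedent in population dynamics. For the entropy on an orthant and affine $G$, (1) discretizes a Lotka–Volterra system. The boundedness theory of such systems involves the same class of matrices, and products of powers are standard Lyapunov functions for them; see Hofbauer and Sigmund (1998). The negative result comes from the growth of $\nabla h(z_k)$ along the normal to $C$. On a curved boundary, this growth drives the effective tangential step length to zero, however large the parameter.

Section 2 introduces strict semimonotonicity, and §3 constructs the Lyapunov function. Polyhedra are treated in §4. Curved sets are treated in §5, which ends with the characterization. Sections 6 and 7 apply the results to multiplier methods and to semidefinite programming.

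**2. Strict semimonotonicity.** In §§2–4, the set

$$C=\{z\mid s_i(z):=\langle a_i,z\rangle-b_i\ge0,\ i=1,\dots,m\},\qquad a_i\ne0,$$

is a polyhedron with nonempty interior, and the origin is placed at a solution, so that $\bar z=0$. Let $M=\nabla G(0)$, and let $A$ be the matrix whose rows are the $a_i$ active at $0$. Define

$$T=\{p\mid Ap\ge0\},\qquad L=\ker A,\qquad D=T\cap G(0)^\perp.$$

These are the tangent cone, its lineality space, and the *critical cone*. If no constraint is active, we read $Ap$ as $0$. Since $\langle G(0),\cdot\rangle\ge0$ on $T$, the cone $D$ is a face of $T$. Every face contains $L$. The smallest face containing a point $p\in T$ is

$$T(p)=\{d\in T\mid (Ad)_i=0\text{ whenever }(Ap)_i=0\}.$$

DEFINITION 1. The matrix $M$ is *strictly semimonotone on $D$* if for every nonzero $p\in D$ there is a $d\in T(p)$ with $\langle Mp,d\rangle>0$.

For $D=\mathbb R^n_+$, this is the notion of the same name in linear complementarity (Cottle et al. 1992, §3.9). It holds if $\langle Mp,p\rangle>0$ on $D\setminus\{0\}$, and hence under the assumption of Azizian et al. (2024). It also holds in the case that interests us most.

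PROPOSITION 2. *If the solution $0$ is strongly regular, then $M$ is strictly semimonotone on $D$.*

PROOF. By linearization and reduction to the critical cone (Robinson 1980, Dontchev and Rockafellar 1996), strong regularity implies that

$$Mx+q+N_D(x)\ni0\tag{3}$$

has exactly one solution for every $q$. Suppose that $0\neq p\in D$ and that $\langle Mp,\cdot\rangle\le0$ on $T(p)$. Faces of polyhedral cones are exposed, so there is a $v$ such that $\langle v,\cdot\rangle$ vanishes on $T(p)$ and is positive on $D\setminus T(p)$. Let $q=tv-Mp$. For large $t>0$, the function $\langle q,\cdot\rangle$ is nonnegative on each of finitely many generators of $D$, so $x=0$ solves (3). Since $Mp+q=tv\in-N_D(p)$, so does $x=p$, a contradiction. □

Fix $\nu\ge1$, and for $t>0$ set

$$\psi(t)=\log t\quad\text{if }\nu=1,\qquad\psi(t)=\frac{t^{1-\nu}}{1-\nu}\quad\text{if }\nu>1.$$

We will study (1) with

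$$h(z)=h_0(z)+\sum_{i=1}^m\phi(s_i(z)),\qquad\phi'=\psi,\tag{4}$$

where $h_0$ is a convex $C^2$ function on $\mathbb R^n$. The values $\nu=1$ and $\nu=2$ give the Shannon and Burg entropies. If $h_0$ is strictly convex, $h$ is a kernel. We also allow degenerate $h_0$, in order to cover the ordinary method of multipliers.

The next example shows why the Bregman distance to the solution cannot serve as a Lyapunov function.

EXAMPLE 3. Let $C=\mathbb R^5_+$ and $G(z)=Mz$, where $(Mz)_i=z_i-3z_{i-1}+3z_{i+2}$ with indices modulo 5. The principal minors of $M$ take the values $1$, $28$, $136$, and $541$. Thus $M$ is a $P$-matrix, and $0$ is strongly regular. Take $\nu=1$ and $h_0=0$. The Bregman distance from $z$ to the solution is then $\sum_iz_i$. For any positive weights $\lambda_i$, a step from $z$ to $z^+$ with parameter $c$ satisfies

$$\sum_i\lambda_i(z_i-z_i^+)=c\sum_i\lambda_iz_i^+(Mz^+)_i+O(\|z^+\|^3).$$

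If $\lambda_j$ is the largest weight, the sum on the right equals $\lambda_{j-1}-2\lambda_j<0$ at $z^+=e_{j-1}+e_j$. So, whatever $c$ and the weights are, the weighted distance increases on some steps arbitrarily close to the solution.

**3. A Lyapunov function.** Assume in this section that $M$ is strictly semimonotone on $D$. Let $P$ be the orthogonal projection onto $L$, and let $\mathcal E$ be the set of faces of $T$ other than $L$.

LEMMA 4. *There is a $\beta>0$ such that*

$$\|p\|\le\beta(\|Ap\|+\|PMp\|)\qquad\forall p\in\mathbb R^n.\tag{5}$$

*Moreover, each $E\in\mathcal E$ has a relative interior point $d_E$ with $\sum_i(Ad_E)_i=1$ such that*

(a) *if $E\not\subset D$, then $\langle G(0),d_E\rangle>0$;*

(b) *if $E\subset D$, then $\langle Mp,d_E\rangle$ is zero for $p\in L$ and positive for $p\in E\setminus L$.*

PROOF. For $p\in L$ we have $T(p)=L$, so Definition 1 says that $PM$ is one-to-one on $L$. The right side of (5) is therefore a norm, and (5) holds for large $\beta$. In case (a), any relative interior point has the stated sign.

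Let $E\subset D$. The set $Z=\{p\in E\cap L^\perp\mid\sum_i(Ap)_i=1\}$ is a polytope, and $E\setminus L$ consists of the positive multiples of points of $Z+L$. By Definition 1, the polyhedron $M(Z+L)$ does not meet the polar cone of $E$. Disjoint nonempty polyhedra can be strongly separated (Rockafellar 1970, Corollary 19.3.3), so there is a $d\in E$ with

$$\inf_{p\in Z+L}\langle Mp,d\rangle>0.$$

In particular, $d\perp ML$. Now take any $d'\in\operatorname{ri}E$. Since $PM^*$ is invertible on $L$, we can add an element of $L$ to $d'$ to obtain $d'\perp ML$. For small $t>0$, the point $d+td'$ lies in $\operatorname{ri}E$ and satisfies (b). In both cases, the normalization is achieved by scaling. □

Each $Ad_E$ is a probability vector. For $z\in T$, define

$$m_E(z)=\psi^{-1}\Big(\sum_{i:\,(Ad_E)_i>0}(Ad_E)_i\,\psi((Az)_i)\Big),$$

with $m_E(z)=0$ if one of the slacks $(Az)_i$ in the sum vanishes. This is a weighted geometric mean if $\nu=1$, and a power mean with negative exponent if $\nu>1$. Hence $m_E$ is continuous on $T$, positively homogeneous, and invariant under translation by $L$. It satisfies

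$$m_E(z)>0\iff E\subset T(z).\tag{6}$$

With $\psi$ applied componentwise, we also have

$$\psi(m_E(z))=\langle A^*\psi(Az),d_E\rangle\qquad\forall z\in\operatorname{int}T.\tag{7}$$

Lemma 4 and (7) suggest that the algorithm decreases $m_E$ while the iterate is near $E$. We now weight the means so that, for $E\subset D$, the mean $m_E$ can be the largest only near $E$.

LEMMA 5. *Suppose $\mathcal E\neq\emptyset$. There are positive numbers $\alpha_E$ and $\delta$ such that $V=\max_{E\in\mathcal E}\alpha_Em_E$ satisfies $V(z)\ge2\beta\|Az\|$ on $T$, and such that for all $z\in T$ close enough to $0$,*

$$V(z)=\alpha_Em_E(z)\implies\langle G(0)+Mz,d_E\rangle\ge\delta\|Az\|.\tag{8}$$

PROOF. Call $\dim E-\dim L$ the *rank* of $E$, and let $V_j$ be the maximum of the $m_E$ over faces of rank $j\ge1$. A face contains faces of every smaller rank. So by (6), $V_j(z)>0$ if and only if $T(z)$ has rank at least $j$. In particular, $V_1>0$ on the compact set

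$$\Sigma=\{z\in T\cap L^\perp\mid\|Az\|=1\}.$$

Choose $\alpha_1$ with $\alpha_1V_1\ge2\beta$ on $\Sigma$. By Lemma 4(b), there is a $\delta>0$ such that $\langle Mz,d_E\rangle>\delta$ whenever $E\subset D$ and $z\in\Sigma\cap E$.

Suppose that $\alpha_j$ has been chosen. For each face $E\subset D$ of rank $j$, consider the compact set

$$X_E=\{z\in\Sigma\mid\langle Mz,d_E\rangle\le\delta,\ \ \alpha_jm_E(z)\ge\alpha_1V_1(z)\}.$$

If $z\in X_E$, the second inequality and (6) give $E\subset T(z)$, while the first gives $z\notin E$. Thus $T(z)$ has rank greater than $j$. If $j$ is the rank of $T$, this shows that $X_E$ is empty. Otherwise it shows that $V_{j+1}>0$ on $X_E$, and we choose $\alpha_{j+1}>0$ so large that

$$\alpha_{j+1}V_{j+1}>\alpha_jm_E\quad\text{on }X_E$$

for all these $E$. Finally, set $\alpha_E=\alpha_j$ for every face of rank $j$.

Let $z\in\Sigma$, $E\subset D$, and $V(z)=\alpha_Em_E(z)$. By construction, $z\notin X_E$. Since $z$ satisfies the second inequality defining $X_E$, it violates the first. As $\langle G(0),d_E\rangle=0$, this is (8) at $z$. Homogeneity and invariance under $L$ extend both this conclusion and the lower bound on $V$ to all of $T$. For $E\not\subset D$, the inequality in (8) holds for all small $z$ by Lemma 4(a). □

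If $\mathcal E$ is empty, put $V=0$ and $\delta=1$. Our Lyapunov function is

$$W(z)=\max\{\|z\|,V(z)\}.$$

There is a $\kappa\geq1$ such that $\|z\|\le W(z)\le\kappa\|z\|$ on $T$.

**4. Local convergence on polyhedral sets.** Near $0$ we can write $\nabla h(z)=\nabla h_1(z)+A^*\psi(Az)$, where $h_1$ collects $h_0$ and the terms of the inactive constraints. Fix a closed ball around $0$ on which those constraints stay inactive, and let $\ell>0$ be a Lipschitz constant of $\nabla h_1$ on it.

Assume that $M$ is strictly semimonotone on $D$. Choose $\sigma>0$ and define $\bar c$ by

$$4\beta\sigma\le1,\qquad8\beta\sigma\|d_E\|\le\delta\quad\forall E\in\mathcal E,\qquad\bar c=2\kappa\ell/\sigma.$$

Then choose $\epsilon\in(0,1/\kappa]$ so small that $\mathbb B(0,\epsilon)$ lies in the ball just fixed, that (8) holds in it, and that $\|\nabla G-M\|\le\sigma/2$ on it. Let $\Omega=\operatorname{int}T\cap\mathbb B(0,\epsilon)=\operatorname{int}C\cap\mathbb B(0,\epsilon)$.

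To prove that the iterates exist, we embed one step in a homotopy. For $z,u\in\Omega$, $c\ge\bar c$, and $t\in[0,1]$, define

$$\begin{aligned}g(u)&=G(u)+c^{-1}(\nabla h_1(u)-\nabla h_1(z)),\\ \Phi_t(u)&=Pg(u)+tc(I-P)g(u)+A^*(\psi(Au)-\psi(Az)).\end{aligned}$$

Since $PA^*=0$, the equation $\Phi_t(u)=0$ is equivalent to

$$Pg(u)=0,\qquad tc\,g(u)+A^*(\psi(Au)-\psi(Az))=0.\tag{9}$$

For $t=1$, it says exactly that $u$ follows $z$ in (1) with parameter $c$.

PROPOSITION 6. *There is a $\gamma>0$, independent of $z$, $c$, and $t$, such that every zero $u\in\Omega$ of $\Phi_t$ satisfies*

$$W(u)\le\frac{\bar c}{2c}W(z)\qquad\text{or}\qquad\psi(W(u))+t\gamma c\,W(u)\le\psi(W(z)).\tag{10}$$

*In particular, $W(u)\le W(z)$.*

PROOF. If $\sigma\|u\|\le\ell\|z\|/c$, the first alternative holds by the definition of $\bar c$. Assume the contrary, so that $u\ne0$. Since $\ell/c\le\sigma/2$,

$$\|g(u)-G(0)-Mu\|\le\frac\sigma2\|u\|+\frac\ell c(\|u\|+\|z\|)\le2\sigma\|u\|.\tag{11}$$

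Both $Pg(u)$ and $PG(0)$ vanish, so $\|PMu\|\le2\sigma\|u\|$. Now (5) gives $\|u\|\le2\beta\|Au\|$. It follows that $\mathcal E\ne\emptyset$ and, by Lemma 5, that $W(u)=V(u)=\alpha_Em_E(u)$ for some $E$. By (8) and (11),

$$\langle g(u),d_E\rangle\ge\delta\|Au\|-2\sigma\|d_E\|\|u\|\ge\frac{\delta}{4\beta}\|u\|\ge\frac{\delta}{4\beta\kappa}W(u).$$

Taking the inner product of (9) with $d_E$ and using (7), we get

$$\psi(m_E(z))-\psi(m_E(u))=tc\langle g(u),d_E\rangle.$$

Now $\alpha_Em_E(z)\le W(z)$, and $\psi(\alpha r)-\psi(\alpha r')=\alpha^{1-\nu}(\psi(r)-\psi(r'))$ for all positive $\alpha,r,r'$. Therefore

$$\psi(W(z))-\psi(W(u))\ge\alpha_E^{1-\nu}\,tc\,\langle g(u),d_E\rangle.\tag{12}$$

This gives the second alternative, with $\gamma=\delta\min_E\alpha_E^{1-\nu}/(4\beta\kappa)$. □

The face $E$ was selected at the new point $u$, which is also where (1) evaluates $G$. This is why the argument needs no upper bound on $c$.

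THEOREM 7. *Let $h$ be given by* (4), *and let $M$ be strictly semimonotone on $D$, as it is when the solution $0$ is strongly regular. There are positive constants $\bar c$, $\epsilon$, $\epsilon_0$, and $\kappa_0$ such that the following hold whenever $\inf c_k\ge\bar c$.*

(a) *Every $z_0\in\operatorname{int}C\cap\mathbb B(0,\epsilon_0)$ starts a sequence in $\mathbb B(0,\epsilon)$ that satisfies* (1).

(b) *Every sequence in $\mathbb B(0,\epsilon)$ that satisfies* (1) *obeys*

$$\|z_k\|\le\kappa_0\min\{\|z_0\|,\,k^{-1/\nu}\}\qquad\forall k\ge1.$$

(c) *If $D$ is a subspace and $\nu=1$, such a sequence converges R-linearly, and superlinearly if $c_k\to\infty$. If $D$ is not a subspace and $\{c_k\}$ is bounded, no such sequence has $\|z_k\|=o(k^{-1/\nu})$.*

PROOF. Let $\bar c$ and $\epsilon$ be as above.

(a) Fix $c\ge\bar c$ and $z\in\Omega$ with $W(z)<\epsilon$. By Proposition 6, all zeros $u$ of the maps $\Phi_t$ satisfy $\|u\|\le W(z)<\epsilon$. By (9), $A^*\psi(Au)$ is bounded over these zeros, and hence so is $\sum_i(Az)_i\psi((Au)_i)$. Each term of this sum is bounded above, and $\psi(0+)=-\infty$, so each $(Au)_i$ is bounded away from zero. The zeros therefore lie in a compact subset of $\Omega$, and the Brouwer degree of $\Phi_t$ on $\Omega$ is defined and independent of $t$.

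Let $t=0$. Taking the inner product of the second equation in (9) with $u-z$ shows that this equation is equivalent to $Au=Az$. Let $Q$ be the inverse of $PM$ on $L$; by (5), $\|Q\|\le\beta$. The zeros of $\Phi_0$ are then the fixed points of

$$u\mapsto u-QPg(u)\quad\text{on }(z+L)\cap\mathbb B(0,\epsilon).$$

Since $\|\nabla g-M\|\le\sigma$, this map has Lipschitz constant at most $\beta\sigma\le1/4$. It moves $z$ by $\|QPG(z)\|=O(\|z\|)$. By the contraction principle, it has exactly one fixed point when $\|z\|$ is below a threshold independent of $c$.

The Jacobian of $\Phi_0$ at this point is $P\nabla g(u)+A^*\operatorname{diag}(\psi'(Au))A$. The two terms have orthogonal ranges, so a null vector $p$ satisfies $Ap=0$ and $P\nabla g(u)p=0$. Then (5) gives $\|p\|\le\beta\sigma\|p\|$, so $p=0$. The degree is thus $\pm1$, and $\Phi_1$ has a zero in $\Omega$. Since $W$ does not increase, the iterates satisfy $W(z_k)\le\kappa\|z_0\|$, and the construction can be repeated indefinitely if $\epsilon_0$ is small.

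(b) The numbers $w_k=W(z_k)\le1$ are nonincreasing, which gives $\|z_k\|\le\kappa\|z_0\|$. Suppose $w_{k+1}>0$. If $w_{k+1}\le w_k/2$, then $w_{k+1}^{-\nu}-w_k^{-\nu}\ge1$. Otherwise the second alternative in (10) holds, and

$$w_{k+1}^{-\nu}-w_k^{-\nu}=\nu\int_{w_{k+1}}^{w_k}\frac{\psi'(r)}r\,dr\ge\frac{\psi(w_k)-\psi(w_{k+1})}{w_k}\ge\frac{\gamma\bar c}2.$$

Summing gives $w_k^{-\nu}\ge k\min\{1,\gamma\bar c/2\}$ as long as $w_k>0$, which proves (b).

(c) If $D$ is a subspace, then $D=L$, and Lemma 4(a) applies to every $E\in\mathcal E$. Since $z_k\to0$, the inner product in (12) eventually exceeds some $\gamma_0>0$. For $\nu=1$ and large $k$ we obtain

$$w_{k+1}\le\max\{\bar c/(2c_k),\,e^{-\gamma_0c_k}\}\,w_k,$$

which proves the first claim.

If $D\ne L$, take $d\in D$ with $\sum_i(Ad)_i=1$. Then $\langle G(z),d\rangle=O(\|z\|)$. Summing (1) and taking the inner product with $d$, we find a constant $b$ such that

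$$\psi(\|Az_k\|)\ge\langle A^*\psi(Az_k),d\rangle\ge-b\Big(1+\sum_{j\le k}\|z_j\|\Big).$$

Let $r_k=-\psi(k^{-1/\nu})$, which is $\log k$ if $\nu=1$ and $k^{1-1/\nu}/(\nu-1)$ otherwise. If $\|z_k\|=o(k^{-1/\nu})$, the left side is eventually at most $-r_k$, while the right side is $o(r_k)$. This is impossible. □

The condition that $D$ be a subspace is strict complementarity. The orders $k^{-1/\nu}$ agree with the one-dimensional examples of Azizian et al. (2024). We next show that the hypothesis of Theorem 7 cannot be weakened for affine problems.

THEOREM 8. *Let $G$ be affine, and let $h$ be given by* (4) *with $h_0$ strictly convex. The following are equivalent.*

(a) *$M$ is strictly semimonotone on $D$.*

(b) *There are parameters $c_k>0$ and numbers $r_k\to0$ such that every $z_0\in\operatorname{int}C$ close enough to $0$ starts a sequence that satisfies* (1) *and $\|z_k\|\le r_k$ for all $k\ge1$.*

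PROOF. Theorem 7 shows that (a) implies (b). Assume (b). We first prove that the transpose $M^*$ is strictly semimonotone on $D$.

If it is not, there is a nonzero $d\in D$ with $\langle Mp,d\rangle\le0$ for all $p\in T(d)$. Scale $d$ so that it lies in the interior of the neighborhood in (b), and so that the constraints inactive at $0$ are inactive at $d$. Take starting points $z_0^j\to d$ in $\operatorname{int}C$, with sequences $\{z_k^j\}$ as in (b). After a diagonal extraction, $z_k^j\to u_k\in C$ for each $k$, where $u_0=d$ and $u_k\to0$.

For fixed $k$, (1) shows that $\nabla h(z_k^j)-\nabla h(z_0^j)$ is bounded in $j$. Its inner product with $z_k^j-z_0^j$ dominates each of the nonnegative numbers

$$\big[\psi(s_i(z_k^j))-\psi(s_i(z_0^j))\big]\big[s_i(z_k^j)-s_i(z_0^j)\big].$$

Hence $s_i(u_k)=0$ if and only if $s_i(d)=0$. In particular $u_k\in T(d)$, and so $\langle G(u_k),d\rangle=\langle Mu_k,d\rangle\le0$.

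The function

$$\Theta(z)=\langle\nabla h_0(z),d\rangle+\sum_{i:\,\langle a_i,d\rangle\ne0}\langle a_i,d\rangle\psi(s_i(z))$$

equals $\langle\nabla h(z),d\rangle$ on $\operatorname{int}C$. It is finite and continuous at every $u_k$, because $s_i(d)>0$ for all indices in the sum. Passing to the limit in (1) gives

$$\Theta(u_{k+1})=\Theta(u_k)-c_k\langle G(u_{k+1}),d\rangle\ge\Theta(u_k).$$

But if $d\notin L$, then $\Theta(u_k)\to-\infty$. If $d\in L$, then $\Theta(u_k)\to\Theta(0)$, and $\Theta(0)<\Theta(d)=\Theta(u_0)$ because $h_0$ is strictly convex and $\psi$ is increasing. Either case is a contradiction.

Thus $M^*$ is strictly semimonotone on $D$. The mapping $z\mapsto G(0)+M^*z$ has the same critical cone at $0$ as $G$, so it satisfies (b) by Theorem 7. Applying the preceding argument to this mapping gives (a). □

**5. Curved boundaries.** We return to a general closed convex set $C$ with nonempty interior. In the next theorem the problem is chosen before the kernel, so it does not help to adapt the kernel to the problem.

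THEOREM 9. *Let $\bar z$ be a point near which the boundary of $C$ is a $C^2$ hypersurface, and suppose that no neighborhood of $\bar z$ in the boundary lies in a hyperplane. Then there is an affine $G$ for which $\bar z$ is a strongly regular solution of $(P)$ with the following property. Let $h$ be any kernel, let $\{c_k\}$ satisfy* (2), *and let $R>0$. Then every neighborhood of $\bar z$ contains a nonempty open set of points $z_0\in\operatorname{int}C$ from which no sequence in $\mathbb B(\bar z,R)$ satisfying* (1) *has $\bar z$ as a cluster point.*

PROOF. Choose orthonormal coordinates $z=(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$ centered at $\bar z$ in which $C$ is locally the epigraph of a convex $C^2$ function $\varphi$ with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Then $\eta\ge0$ on all of $C$, and $\nabla\varphi$ does not vanish identically in any neighborhood of $0$. Fix $\gamma>4\|\nabla^2\varphi(0)\|$, and define

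$$G(\xi,\eta)=(-\gamma\xi,1),\qquad\zeta(w)=\gamma^{-1}(4w,\,2\|w\|^2).\tag{13}$$

By Taylor's formula, $\zeta(w)\in\operatorname{int}C$ for all small $w\ne0$. Also,

$$\langle(w,-1),\zeta(w)\rangle=2\|w\|^2/\gamma.\tag{14}$$

For small $z$ and $v=(v',v_n)$, the inclusion $v\in G(z)+N_C(z)$ is equivalent to

$$\eta=\varphi(\xi),\qquad(1-v_n)\nabla\varphi(\xi)-\gamma\xi=v'.$$

Since $\nabla^2\varphi(0)-\gamma I$ is invertible, the implicit function theorem gives strong regularity.

Let $h$ be a kernel. Wherever the last component of $\nabla h(z)$ is negative, write

$$\nabla h(z)=\tau(z)\,(w(z),-1).$$

Let $z$ tend to a boundary point $\hat z=(\hat\xi,\varphi(\hat\xi))$ near $0$. Dividing the inequality $\langle\nabla h(z)-\nabla h(z'),z-z'\rangle\ge0$, for fixed $z'\in\operatorname{int}C$, by $\|\nabla h(z)\|$ shows that every cluster point of $\nabla h(z)/\|\nabla h(z)\|$ is normal to $C$ at $\hat z$. Consequently,

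$$\tau(z)\to\infty\quad\text{and}\quad w(z)\to\nabla\varphi(\hat\xi)\qquad\text{as }z\to\hat z.\tag{15}$$

Fix such a point $\hat z$, as close to $0$ as we please, with $\rho:=\|\nabla\varphi(\hat\xi)\|/3>0$. The points $\zeta(w)$ with $\rho\le\|w\|\le2\rho$ form a compact subset of $\operatorname{int}C$. Let $H$ be an upper bound for $\|\nabla h(\zeta)\|(R+\|\zeta\|)$ on that subset, and let $b=\gamma R+2\rho$. By (15) and (2), all $z_0\in\operatorname{int}C$ close enough to $\hat z$ satisfy

$$\|w(z_0)\|\ge2\rho,\qquad\frac{\gamma H}{\tau(z_0)}\le\frac{\rho^2}2,\qquad t_k:=\frac{c_k}{\tau(z_0)+\sum_{j<k}c_j}\le\frac{\rho^2}{b^2}\quad\forall k.\tag{16}$$

Let $z_k=(\xi_k,\eta_k)$ be a sequence in $\mathbb B(0,R)$ that starts at such a point and satisfies (1). The last component of (1) shows that $\tau_k=\tau(z_k)$ and $w_k=w(z_k)$ are defined for all $k$, with $\tau_{k+1}=\tau_k+c_k$. The other components read $\tau_{k+1}w_{k+1}=\tau_kw_k+c_k\gamma\xi_{k+1}$, that is,

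$$w_k=w_{k+1}-t_kv_k,\qquad\text{where }v_k=\gamma\xi_{k+1}-w_{k+1}.$$

We claim that $\|w_k\|\ge2\rho$ for all $k$. Otherwise, $\|w_k\|\ge2\rho>\|w_{k+1}\|$ for some $k$. Then $\|v_k\|\le b$ and $t_kb\le\rho$, so $\|w_{k+1}\|\ge\rho$. Apply the monotonicity of $\nabla h$ to the points $z_{k+1}$ and $\zeta(w_{k+1})$, and divide by $\tau_{k+1}\geq\tau_0$. By (14) and $\eta_{k+1}\ge0$,

$$\langle w_{k+1},\xi_{k+1}\rangle\ge\langle(w_{k+1},-1),z_{k+1}\rangle\ge\frac2\gamma\|w_{k+1}\|^2-\frac H{\tau_0}.$$

Together with (16), this gives $\langle w_{k+1},v_k\rangle\ge\rho^2/2$. Hence

$$\|w_k\|^2\le\|w_{k+1}\|^2-t_k\rho^2+t_k^2b^2\le\|w_{k+1}\|^2,$$

a contradiction. This proves the claim. By (15), $w(z)\to0$ as $z\to0$, so $0$ is not a cluster point of $\{z_k\}$. □

We can now answer the question of the introduction.

THEOREM 10. *For a closed convex semialgebraic set $C\subset\mathbb R^n$ with nonempty interior, the following are equivalent.*

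(a) *$C$ is polyhedral.*

(b) *There is a kernel such that, for every $C^1$ mapping $G$ and every strongly regular solution $\bar z$ of $(P)$, iteration* (1) *is locally convergent at $\bar z$ whenever $\inf c_k$ is large enough.*

(c) *For every affine $G$ and every strongly regular solution $\bar z$ of $(P)$, there are a kernel and parameters satisfying* (2) *for which* (1) *is locally convergent at $\bar z$.*

PROOF. Theorem 7 with $h_0=\frac12\|\cdot\|^2$ shows that (a) implies (b). Constant sequences satisfy (2), so (b) implies (c).

Assume (c), with $C\ne\mathbb R^n$. The boundary of $C$ is a semialgebraic topological hypersurface. It has a finite stratification into connected $C^2$ manifolds (Bochnak et al. 1998, Chapter 9), and the strata of dimension $n-1$ are relatively open with dense union. By Theorem 9, each of these strata is locally flat, and so, being connected, lies in a hyperplane. That hyperplane supports $C$, since no other hyperplane can support $C$ at a point of the stratum.

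Let $C'\supset C$ be the intersection of the corresponding closed half-spaces. By density, the boundary of $C$ lies in the union of these finitely many hyperplanes. Thus the connected set $\operatorname{int}C'$ meets $\operatorname{int}C$ but not the boundary of $C$. It follows that $\operatorname{int}C'\subset C$, and so $C=C'$. □

**6. Application to multiplier methods.** Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$, let $F:\mathbb R^n\to\mathbb R^m$ be $C^2$, and let $K$ be a pointed closed convex cone with polar $K^*$. The problem

$$f(x)+\nabla F(x)^*N_K(F(x))\ni0$$

has the primal-dual form (Pennanen 2002, §6)

$$(PD)\qquad\big(f(x)+\nabla F(x)^*y,\,-F(x)\big)+N_{\mathbb R^n\times K^*}(x,y)\ni0.$$

Take a kernel $\omega$ for $K^*$ and $\mu\in\{0,1\}$. Applied to $(PD)$ with $h(x,y)=\frac\mu2\|x\|^2+\omega(y)$, iteration (1) takes the following form.

**Algorithm 1** (Bregman Method of Multipliers).

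*Step* 0. Pick $x_0$ and $y_0\in\operatorname{int}K^*$, and let $k=0$.

*Step* 1. Find $x_{k+1}$ and $y_{k+1}\in\operatorname{int}K^*$ such that

$$\begin{aligned}&f(x_{k+1})+\nabla F(x_{k+1})^*y_{k+1}+\mu c_k^{-1}(x_{k+1}-x_k)=0,\\&\nabla\omega(y_{k+1})=\nabla\omega(y_k)+c_kF(x_{k+1}).\end{aligned}$$

*Step* 2. Increase $k$ by one and return to Step 1.

The ordinary method has $\mu=0$, and the proximal method has $\mu=1$. For $K=\{0\}^r\times\mathbb R^{m-r}_-$, the *exponential multiplier method* is the case

$$\omega(y)=\tfrac12\sum_{i\le r}(y^i)^2+\sum_{i>r}(y^i\log y^i-y^i).$$

Its updates are $y^i_{k+1}=y^i_k+c_kF_i(x_{k+1})$ for $i\le r$ and $y^i_{k+1}=y_k^i\exp(c_kF_i(x_{k+1}))$ for $i>r$. After these are substituted, Step 1 is a $C^1$ equation in $x_{k+1}$.

THEOREM 11. *Let $K=\{0\}^r\times\mathbb R_-^{m-r}$, and let $(\bar x,\bar y)$ be a strongly regular solution of $(PD)$. There are a neighborhood $U$ of $(\bar x,\bar y)$ and a $\bar c>0$ such that the exponential multiplier method, with either value of $\mu$ and with $\inf c_k\ge\bar c$, has the following properties. Every $(x_0,y_0)$ close enough to $(\bar x,\bar y)$ with $y_0\in\operatorname{int}K^*$ starts a sequence of iterates in $U$. Every sequence of iterates in $U$ satisfies*

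$$\|(x_k,y_k)-(\bar x,\bar y)\|=O(1/k).$$

*The convergence is R-linear under strict complementarity. If strict complementarity fails and $\{c_k\}$ is bounded, the error is not $o(1/k)$.*

PROOF. The function $h$ has the form (4) with $\nu=1$. The critical cone is a subspace exactly when no $i>r$ has $\bar y^i=F_i(\bar x)=0$. Apply Theorem 7. □

The solution in Theorem 9 maximizes the potential of $G$ locally along the boundary, so one might suspect that the failure is irrelevant to minimization. Duality shows otherwise.

THEOREM 12. *Let $K$ be a pointed closed convex semialgebraic cone that is not polyhedral. There is a problem*

$$\text{minimize }f_0(x)\quad\text{subject to }F(x)\in K,$$

*with $f_0$ quadratic and $F$ affine, that has a local minimizer $\bar x$ with quadratic growth and a multiplier $\bar y$ with the following properties. The pair $(\bar x,\bar y)$ is a strongly regular solution of $(PD)$ for $f=\nabla f_0$. Algorithm* 1 *with $\mu=0$ is not locally convergent there for any kernel $\omega$ and any parameters satisfying* (2).

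PROOF. The cone $K^*$ is semialgebraic, has nonempty interior, and is not polyhedral. By the proof of Theorem 10, it has a boundary point $\bar y$ to which Theorem 9 applies. Use the coordinates of that theorem, so that $y=\bar y+(\xi,\eta)$, and define for $x\in\mathbb R^{m-1}$

$$F(x)=(x,-1),\qquad f_0(x)=-\frac1{2\gamma}\|x\|^2-\langle\bar y,F(x)\rangle.$$

Since $F(0)\in N_{K^*}(\bar y)=K\cap\bar y^\perp$, the point $\bar x=0$ is feasible, and $f_0(0)=0$. For small feasible $x$ we have $\langle\bar y+\zeta(x),F(x)\rangle\le0$. By (14), this gives $f_0(x)\ge3\|x\|^2/(2\gamma)$.

The first component of $(PD)$ is $\xi-x/\gamma$. With right-hand side $(u,v)$, the system $(PD)$ is therefore equivalent to

$$x=\gamma(\xi-u),\qquad v-(\gamma u,0)\in(-\gamma\xi,1)+N_{K^*}(y).$$

So it inherits strong regularity from Theorem 9. Finally, Step 1 with $\mu=0$ gives $x_{k+1}=\gamma\xi_{k+1}$. The multipliers then satisfy (1) for the kernel $\omega$ and the mapping (13), and Theorem 9 applies. □

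**7. Application to semidefinite programming.** Theorem 12 covers all kernels, but its bad starting points may lie very close to the boundary. For the usual matrix kernels, the failure can occur from almost every starting point, and with geometrically growing parameters. Fix $a>0$ and consider

$$(P_{SDP})\qquad\text{minimize }f_0(x)=-\frac a2\|x\|^2-x^1\quad\text{subject to }F(x)=B(x)-I\preceq0,$$

where

$$B(x)=\begin{pmatrix}x^1&x^2\\x^2&-x^1\end{pmatrix},\qquad x=(x^1,x^2)\in\mathbb R^2.$$

The eigenvalues of $B(x)$ are $\pm\|x\|$, so this is a trust region problem on the unit disk. Its unique global minimizer is $\bar x=e_1$, with $F(\bar x)=\operatorname{diag}(0,-2)$ and multiplier $\bar Y=\operatorname{diag}(a+1,0)$.

This pair is strictly complementary and strongly regular. Indeed, the largest eigenvalue of $F(\bar x)$ is simple. Near $(\bar x,\bar Y)$, complementarity in the perturbed system $(PD)$ therefore forces the largest eigenvalue of the perturbed constraint matrix to vanish, and $Y$ to be a multiple of its eigenprojection. What remains is a smooth perturbation of the Lagrange system for the constraint $\|x\|-1=0$. The constraint gradient is nonzero, and the tangential Hessian of the Lagrangian is $-a+(a+1)=1$, so the implicit function theorem applies.

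Take a kernel $\omega(Y)=\operatorname{tr}\phi(Y)$, where $\phi$ is now any kernel for $\mathbb R_+$. For $\phi'=\log$ and $\mu=0$, Algorithm 1 is the matrix exponential multiplier method of Doljansky and Teboulle (1998): $x_{k+1}$ is a stationary point of the coercive function

$$f_0(x)+c_k^{-1}\operatorname{tr}\exp(\log Y_k+c_kF(x)),$$

and $Y_{k+1}=\exp(\log Y_k+c_kF(x_{k+1}))$.

THEOREM 13. *Let $S_k=\sum_{j<k}c_j$, and suppose that $S_k\to\infty$ and $\limsup c_k/S_k<2a$. Apply Algorithm* 1 *to $(P_{SDP})$ with $\mu=0$ and $\omega=\operatorname{tr}\phi$. If $Y_0\succ0$ is not diagonal, then $\{x_k\}$ does not converge to $\bar x$, no matter which solutions are chosen in Step* 1.

PROOF. Write $\nabla\omega(Y_k)=\phi'(Y_k)=\tau_kI+B(u_k)$, with $u_k=(p_k,q_k)$. Since $\phi'$ is one-to-one, $Y_k$ is a function of this symmetric $2\times2$ matrix, and hence a linear combination of $I$ and $B(u_k)$. In particular, $q_0\ne0$. The adjoint of $\nabla F$ maps $I$ to $0$ and $B(u)$ to $2u$, so it maps $Y_k$ to $\theta_ku_k$ for some scalar $\theta_k$. Step 1 thus gives

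$$ax_{k+1}+e_1=\theta_{k+1}u_{k+1},\qquad u_{k+1}=u_k+c_kx_{k+1}.$$

Eliminating $x_{k+1}$, we obtain

$$u_k-\frac{c_k}ae_1=\Big(1-\frac{c_k\theta_{k+1}}a\Big)u_{k+1}.$$

By induction, $q_k\ne0$ for all $k$, and

$$\frac{p_{k+1}}{q_{k+1}}=\frac{p_k-c_k/a}{q_k}.\tag{17}$$

Suppose that $x_k\to e_1$. Then $u_k/S_k\to e_1$, so $|p_k/q_k|\to\infty$. The assumption on $c_k/S_k$ also gives $0<c_k/a\le2p_k$ for large $k$. By (17), $|p_k/q_k|$ is then eventually nonincreasing, a contradiction. □

The theorem covers every constant parameter, and also $c_k=c_0r^k$ with $1<r<1+2a$. For $a=5$, even multiplying the parameter by ten at each iteration does not restore convergence. In contrast, the quadratic method of multipliers converges locally on $(P_{SDP})$ by Pennanen (2002, Theorem 14). So does the scalar exponential method, by Theorem 11, once the constraint is written as $\|x\|^2\le1$. For Bregman multiplier methods it thus matters whether the curvature of the feasible set is carried by $F$ or by $K$.

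The results have the following limits. We have treated exact iterations in finite dimensions, and we have not claimed that the iterates in Theorem 7 are unique. Nonpolyhedral sets whose boundary has no curved $C^2$ piece are not classified here. Finally, the negative results concern the Bregman form (1). They do not apply to other matrix multiplier updates, such as the one analyzed by Noll (2007).
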